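# Limits of Computing the Margin of Victory for Refinements of Split Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin of victory (MoV) of an alternative in a weighted tournament measures how many pairwise comparisons must be reversed to change whether it wins. Döring and Peters showed that the MoV of a Split Cycle winner is computable in polynomial time, and left the refinements of Split Cycle open. We study how far their result extends, for $m$ alternatives and $n$ voters.

For Beat Path winners, the MoV remains polynomial-time computable. For Beat Path non-winners, we give a $2m$-approximation and prove that no polynomial-time $m^{1-\varepsilon}$-approximation exists unless FPT = W[1]. For River, the MoV is NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$, even for winners, while a factor $O(m^2)$ is achievable under parallel-universe tiebreaking. For Ranked Pairs, even a factor $(nm)^{1-\varepsilon}$ is NP-hard.

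## 1. Introduction

Many collective decisions are derived from pairwise comparisons. Voters compare candidates, teams play each other repeatedly, and the results form a *weighted tournament* from which a *tournament solution* selects the winners. Once a winner is announced, it is natural to ask how safe that decision is.

Suppose an election official learns that up to fifty comparisons were recorded incorrectly. If it takes a thousand reversals to unseat the winner, no recount is needed. This number is the winner's *margin of victory* (MoV). It was introduced for unweighted tournaments by Brill, Schmidt-Kraepelin and Suksompong [3] and extended to weighted tournaments by Döring and Peters [10].

Döring and Peters compute the MoV of a Split Cycle winner by minimum cuts and prove NP-completeness for non-winners. Split Cycle often selects several alternatives, so an official who needs a single winner would use a refinement such as Beat Path, River or Ranked Pairs. The MoV of these rules is left open in [10]. Since an estimate would often serve the official just as well, we also ask how closely it can be approximated.

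### 1.1. Our Results

In Section 3.1 we show that the minimum cut approach extends to Beat Path winners. For Beat Path non-winners we determine the best possible exponent of approximation: a factor $2m$ is achievable, and a factor $m^{1-\varepsilon}$ is not unless FPT = W[1]. This is our main result. The assumption FPT ≠ W[1] says that $k$-Clique on $N$ vertices has no $f(k)N^{O(1)}$-time algorithm with computable $f$. It follows from the Exponential Time Hypothesis.

In Section 3.2 we show that tractability for winners ends at River, even approximately, although a factor independent of $n$ is still achievable. In Section 3.3 we show that for Ranked Pairs the trivial factor $nm$ is essentially optimal unless P = NP.

| | winners | non-winners |
|---|---|---|
| Split Cycle [10] | P | NP-complete |
| Beat Path (Thms. 3.1–3.3) | P | factor $2m$; not $m^{1-\varepsilon}$ † |
| River (Thms. 3.9, 3.12) | factor $O(m^2)$; not $m^{1/g(m)}$ † | factor $2m$; not $m^{1/g(m)}$ † |
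| Ranked Pairs (Thm. 3.13) | factor $nm$; not $(nm)^{1-\varepsilon}$ ‡ | factor $nm$; not $(nm)^{1-\varepsilon}$ ‡ |

*Table 1: Polynomial-time approximability of the MoV. † Unless FPT = W[1]. ‡ Unless P = NP. Here $\varepsilon>0$ is any constant and $g$ is any computable, nondecreasing, unbounded function. The River algorithms use parallel-universe tiebreaking. The lower bounds for River and Ranked Pairs hold however ties are broken.*

### 1.2. Related Work

The closest work is [10], whose model is a form of microbribery [12]. Beat Path and Ranked Pairs have been studied under changes to entire ballots [13, 17, 20]. Our approximation for Beat Path follows the idea of Gaspers et al. [13] of repeatedly tightening bounds on path strengths.

River is studied by Döring, Brill and Heitzig [8]. Döring, Malanowski and Neubert [9] find its parallel-universe winners by collecting the edges that may be accepted and extracting a tree from them. Our approximation for River is a budgeted version of that idea. Our bound for Ranked Pairs is a short consequence of results of Brill and Fischer [2]. For Stable Voting, the remaining refinement named in [10], winner determination is already PSPACE-complete [6].

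Our main lower bound uses Minimum Monotone Satisfying Assignment (MMSA). For circuits with $s$ nodes, Charikar, Naamad and Wirth [4] proved hardness within $s^{1/3-\varepsilon}$ under a planted dense subgraph conjecture. Chlamtáč, Makarychev and Vakilian [5] sketched an $s^{1-\varepsilon}$ integrality gap. We obtain hardness within $s^{1-\varepsilon}$ from FPT ≠ W[1] (Corollary 3.8). The proof combines a hashing argument of Marx [16] with size-efficient self-composition of circuits, which goes back to Alekhnovich and Razborov [1] and Eickmeyer, Grohe and Grüber [11].

## 2. Preliminaries

An *$n$-weighted tournament* $T=(V,w)$ has $m=|V|\ge2$ alternatives. Every ordered pair of distinct alternatives is an *edge* with a nonnegative integer weight, and $w(u,v)+w(v,u)=n$. Changing the weight of an edge always changes its reverse accordingly. As in the algorithms of [10], polynomial time means polynomial in $m$ and $n$.

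We write $h=\lfloor n/2\rfloor$ and $z^+=\max\{z,0\}$. A *level* is an integer $\ell$ with $h<\ell\le n$. The digraph $T_\ell$ consists of the edges of weight at least $\ell$. Logarithms are to base 2.

### 2.1. Weighted Tournament Solutions

An alternative $x$ is a *Split Cycle* winner [15] if, in every $T_\ell$, it reaches all its in-neighbours. We consider three refinements.

- *Beat Path* (BP) [18] selects $x$ if, in every $T_\ell$, it reaches every alternative that reaches it.
- *Ranked Pairs* (RP) [19] processes the edges by nonincreasing weight and accepts an edge unless it closes a cycle of accepted edges. The alternative without an accepted incoming edge wins.
- *River* (RV) [8] does the same, but also rejects $(u,v)$ if $v$ already has a *parent*, that is, an accepted incoming edge.

Edges of weight below $n/2$ never affect the winner. In River, the accepted edges form a forest of rooted trees, which has become a single spanning tree before any such edge is processed.

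The sets $\mathsf{RP}(T)$ and $\mathsf{RV}(T)$ contain all alternatives that win for some order of the equal-weight edges. This is *parallel-universe tiebreaking*. A *version* of either rule is any solution that always selects a nonempty subset of these winners. All these rules select only the Condorcet winner when there is one.

### 2.2. Margin of Victory

The *distance* between $n$-weighted tournaments $(V,w)$ and $(V,w')$ is the sum of $|w(u,v)-w'(u,v)|$ over unordered pairs. It is the size of the corresponding reversal set in [10].

For a winner $a\in S(T)$, the value $\mathrm{MoV}_S(a,T)$ is the least distance to a tournament in which $a$ does not win. For a non-winner $x$, it is the negative of the least distance to a tournament in which $x$ wins.

A *$\rho$-approximation* returns, in polynomial time, a number between $|\mathrm{MoV}|$ and $\rho|\mathrm{MoV}|$. Our algorithms also return a witnessing tournament.

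### 2.3. Monotone Circuits

A *monotone circuit* $C$ is an acyclic digraph with a designated output. Its sources are *variables*, its other nodes are AND or OR *gates*, and its arcs are *wires*. Its size $|C|$ counts nodes and wires. It is a *formula* if every gate has at most one outgoing wire.

A *certificate* is a set $Y$ of nodes that contains the output, all predecessors of each AND gate in $Y$, and some predecessor of each OR gate in $Y$. A set of variables satisfies $C$ exactly when it contains the variables of some certificate.

Let $\mathrm{opt}(C)$ be the least number of variables in a certificate, and $\mathrm{cert}(C)$ the least number of nodes in a certificate. MMSA asks for $\mathrm{opt}(C)$.

**Theorem 2.1** (Dinur and Safra [7]). *For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}(F)$ for monotone formulas $F$ within $2^{\log^{1-\varepsilon}|F|}$.*

## 3. Computing the Margin of Victory

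### 3.1. Beat Path

To unseat a winner $a$, we need a set of alternatives that, at some level, has a path to $a$ but no entering edge. The path and the cut can be optimized separately once we guess the one pair they share.

**Theorem 3.1.** *The MoV of a BP winner can be computed in polynomial time.*

*Proof.* Let $a\in\mathsf{BP}(T)$.

**Algorithm.** For every level $\ell$ and every edge $(b,y)$ with $b\ne a$, add the following three numbers:

1. $(\ell-w(b,y))^+$;
2. the length of a shortest $y$-$a$-path, where an edge $e$ has length $(\ell-w(e))^+$;
3. the minimum, over all sets $X$ with $b\in X$ and $a,y\notin X$, of the sum of $(w(e)-\ell+1)^+$ over the edges $e\neq(y,b)$ entering $X$.

Return the smallest total.

**Correctness.** Suppose $a\notin\mathsf{BP}(T')$. For some $\ell$, the set $X$ of alternatives that $a$ does not reach in $T'_\ell$ has a path to $a$ in $T'_\ell$. Let $(b,y)$ be the last edge of this path that leaves $X$. In $T'$, this edge and the rest of the path have weight at least $\ell$, and all edges entering $X$ have weight below $\ell$. The three terms concern disjoint sets of unordered pairs, so their total is at most the distance from $T$ to $T'$.

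Conversely, take $\ell,b,y$ with an optimal path and an optimal set $X$. Lower the edges counted in the third term to at most $\ell-1$. Then raise $(b,y)$ and the path to at least $\ell$. If the path visits $X$, raise only the part starting at its last visit.

No raised edge enters $X$, and $(y,b)$ now has weight at most $n-\ell<\ell$. So at level $\ell$ the set $X$ has no entering edge, but has a path to $a$. Hence $a$ loses, at a cost of at most the total.

**Polynomial runtime.** We solve $O(nm^2)$ shortest path and minimum cut problems. ∎

For non-winners, we relax the problem by giving every alternative its own budget.

**Theorem 3.2.** *The MoV of a BP non-winner has a $(2m-1)$-approximation.*

*Proof.* Let $x\notin\mathsf{BP}(T)$ and fix a budget $B$. A *labelling* is a map $\pi\colon V\to\{h,\dots,n\}$ with $\pi(x)=n$. An alternative $z$ is *good* under $\pi$ if both of the following hold:

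- (a) $\sum_{y:\,\pi(y)<\pi(z)}(w(y,z)-\pi(y))^+\le B$.
- (b) If $\pi(z)>h$, there is an $x$-$z$-path whose alternatives have labels at least $\pi(z)$ and whose edges have weight at least $\pi(z)-B$.

An alternative with label $h$ is always good. A good alternative stays good when other labels increase.

**Algorithm.** Start with all labels equal to $n$. While some $z\ne x$ is not good, decrease its label by one. The budget *succeeds* if $x$ is good at the end. Try $B=1,2,\dots$ until one succeeds.

**Correctness.** We first show that $B$ succeeds whenever $x\in\mathsf{BP}(T')$ for some $T'=(V,w')$ within distance $B$. Let $\pi^*(z)$ be the largest level at which $z$ reaches $x$ in $T'$, or $h$ if there is none.

If $\pi^*(y)<\pi^*(z)$, then $w'(y,z)\le\pi^*(y)$, since otherwise $y$ would reach $x$ at level $\pi^*(y)+1$. This gives (a). If $\pi^*(z)>h$, then $x$ reaches $z$ in $T'_{\pi^*(z)}$, and everything on that path reaches $x$ at the same level. This gives (b).

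So all alternatives are good under $\pi^*$. Whenever $\pi\ge\pi^*$, every $z$ with $\pi(z)=\pi^*(z)$ is therefore good under $\pi$. The algorithm thus maintains $\pi\ge\pi^*$, and it succeeds.

Now suppose $B$ succeeds with labelling $\pi$. For $z\ne x$ with $\pi(z)>h$, let $p(z)$ precede $z$ on a path as in (b) with fewest edges. Then $p(z)$ has a larger label than $z$, or the same label and a shorter such path. Hence the edges $(p(z),z)$ form a tree rooted at $x$.

Lower every edge $(y,z)$ with $\pi(y)<\pi(z)$ to at most $\pi(y)$. Then raise every tree edge $(p(z),z)$ to at least $\pi(z)$. This costs at most $mB+(m-1)B$. The second step does not undo the first, because $\pi(p(z))\ge\pi(z)$.

In the resulting tournament, no edge of weight at least $\ell$ leads from a label below $\ell$ to a label at least $\ell$. Any $z$ that reaches $x$ at level $\ell$ therefore has $\pi(z)\ge\ell$, and $x$ reaches it at that level along the tree. So $x$ wins.

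**Polynomial runtime.** At most $nm$ budgets are tried, each with at most $nm$ label changes. ∎

Our main result is that the exponent in Theorem 3.2 cannot be improved unless FPT = W[1].

**Theorem 3.3.** *Let $\varepsilon>0$. Even for $n\le2m$, the MoV of a BP non-winner has*

1. *no $m^{1-\varepsilon}$-approximation unless FPT = W[1], and*
2. *no $2^{\log^{1-\varepsilon}m}$-approximation unless P = NP.*

We first show that Beat Path simulates monotone circuits with linearly many alternatives. We then construct circuits whose gap is almost as large as their size.

**Lemma 3.4.** *From a monotone circuit $C$ with $s\ge2$ nodes, one can construct in polynomial time a $4s$-weighted tournament $T$ with $2s+1$ alternatives and a BP non-winner $x$ such that*
$$\mathrm{opt}(C)\le|\mathrm{MoV}_{\mathsf{BP}}(x,T)|\le\mathrm{cert}(C).$$

*Proof.* **Construction.** The alternatives are the nodes of $C$ together with $x,t_1,\dots,t_s$. Let $o$ be the output. We assign the following weights.

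| edge | weight |
|---|---|
| $(x,v)$ for every variable $v$ | $3s-1$ |
| every wire into an OR gate | $3s-1$ |
| every wire into an AND gate | $4s$ |
| $(o,t_j)$ for every $j$ | $4s$ |
| $(t_j,x)$ for every $j$ | $3s$ |

All remaining pairs are tied at $2s$, so every unlisted edge has weight at most $2s$. In $T_{3s}$, the alternative $x$ has incoming but no outgoing edges, so it does not win.

**Certificate to reversal set.** Let $Y$ be a certificate. Add one unit to $(x,v)$ for every variable $v\in Y$. For every OR gate in $Y$, add one unit to one incoming wire that starts in $Y$. This costs at most $|Y|$.

Above level $3s$, no edge enters $x$. Below level $3s$, $x$ reaches every alternative. At level $3s$, no edge enters the set $Y\cup\{x,t_1,\dots,t_s\}$, and $x$ reaches this entire set, by induction along a topological order of $C$. So $x$ wins.

**Reversal set to certificate.** Let $x\in\mathsf{BP}(T')$. Since $\mathrm{opt}(C)\le s$, we may assume that $T'$ has distance less than $s$ from $T$. Then $T'_{3s}$ contains some edge $(t_j,x)$, all edges of original weight $4s$, and no unlisted edge.

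Let $Y$ be the set of nodes of $C$ that reach $x$ in $T'_{3s}$. It contains $o$ and all predecessors of its AND gates. Since $x$ wins, it reaches every $v\in Y$, so $v$ has an incoming edge in $T'_{3s}$. If $v$ is an OR gate, this edge is a wire, and its tail lies in $Y$. If $v$ is a variable, this edge is $(x,v)$, and it was raised. Thus $Y$ is a certificate, and each of its variables cost at least one unit. ∎

The next lemma is the hashing argument of Marx [16], applied to Clique. We include it because we need its dependence on $q$.

**Lemma 3.5.** *Let $G$ be a graph on $\{1,\dots,N\}$, let $k\ge2$ and $2\le q<N$, and put $J=q^2\lceil\log N\rceil$. There is a monotone formula $F$ on variables $x_1,\dots,x_N$, of size $O(J^{2k+1}k^2N^2)$ and constructible in time polynomial in this bound, such that $\mathrm{opt}(F)\le k$ if $G$ has a $k$-clique and $\mathrm{opt}(F)>q$ otherwise.*

*Proof.* Let $p$ range over the first $J$ primes, all of which are at most $J^2$. Define
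$$F=\bigwedge_p\ \bigvee_{(c_1,\dots,c_k)\in\mathbb Z_p^k}\ \bigwedge_{i<j}\ \bigvee_{\substack{uv\in E(G)\\ u\equiv c_i,\ v\equiv c_j\ (\mathrm{mod}\ p)}}(x_u\wedge x_v).$$
Omit every tuple for which an innermost disjunction is empty. If no tuple remains for some $p$, then $G$ has no $k$-clique, and we output $x_1\wedge\dots\wedge x_N$ instead.

A $k$-clique satisfies $F$, since we can choose its residues for every $p$. Conversely, let a set $X$ of at most $q$ vertices satisfy $F$. Each difference of two vertices has at most $\log N$ prime divisors, so some $p$ gives distinct residues to all vertices of $X$. In a satisfied tuple for this $p$, each $c_i$ identifies a unique vertex of $X$. These $k$ vertices are pairwise adjacent. ∎

Substituting $F$ into itself amplifies the gap, but the size grows much faster than the gap. We keep the size down by letting the copies of $F$ share their inputs through an expander.

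**Theorem 3.6** (Guruswami, Umans and Vadhan [14]). *Fix $\alpha>0$. For all integers $2\le K\le L$, one can construct in time polynomial in $L$ a bipartite graph with $L$ left vertices, left degree $D=O((\log L\log K)^{1+1/\alpha})$ and at most $D^2K^{1+\alpha}$ right vertices, in which every set $Z$ of at most $K$ left vertices has a neighbourhood $\Gamma(Z)$ of size at least $D|Z|/2$.*

**Lemma 3.7.** *Fix an integer $c\ge1$. There is a computable function $N_0$ with the following property. Given $k\ge2$ and a graph $G$ on $N\ge N_0(k)$ vertices, one can construct in time $N^{O(c)}$ a monotone circuit $C$ with $|C|\le N^{c+6}$ such that*

- *if $G$ has a $k$-clique, then $\mathrm{cert}(C)\le N^5$;*
- *otherwise, $\mathrm{opt}(C)\ge N^c/2$.*

*Proof.* **Construction.** Let $K=N^c$ and $M=N^{c+2}$. Apply Theorem 3.6 with $\alpha=1/c$ and left side $[M]\times[N]$, and let $D$ be the degree. Put
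$$q=2(kD)^c,\qquad r=\lceil\log N/\log(kD)\rceil,$$
so that $N\le(kD)^r\le kDN$. Let $F$ be the formula of Lemma 3.5 for this $q$.

For fixed $k$ and $c$, the numbers $D$, $q$, $r$ and $J^{2k+1}$ are polylogarithmic in $N$. All estimates below therefore hold once $N$ exceeds a computable threshold $N_0(k)$. In particular, $q<N$ and $|F|\le N^3$. The expander has at most $D^2N^{c+1}\le M$ right vertices, which we regard as elements of $[M]$.

The circuit has a node $g_{i,t}$ for all $0\le i\le r$ and $t\in[M]$. The nodes $g_{r,t}$ are its variables, and $g_{0,1}$ is its output. For $i<r$, the node $g_{i,t}$ is the output of its own copy of $F$, in which $x_v$ is replaced by the gate
$$y_{i,t,v}=\bigwedge_{t'\in\Gamma(\{(t,v)\})}g_{i+1,t'}.$$
The size is at most $M+rM(N^3+N(D+1))\le N^{c+6}$.

**Correctness.** Suppose $Q$ is a $k$-clique, and fix a certificate of $F$ whose variables belong to $Q$. Put $S_0=\{1\}$ and $S_{i+1}=\Gamma(S_i\times Q)$, so that $|S_i|\le(kD)^i$. Use the fixed certificate in the copy of $F$ at $g_{i,t}$ for all $i<r$ and $t\in S_i$, and add the variables $g_{r,t}$ with $t\in S_r$. This is a certificate of $C$ with at most $(r+1)(kD)^rN^3\le N^5$ nodes.

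Now suppose there is no $k$-clique. Let $Y$ be any certificate of $C$, and put $S_i=\{t:g_{i,t}\in Y\}$. For $i<r$ and $t\in S_i$, the set $Y$ contains a certificate of the corresponding copy of $F$, and hence more than $q$ gates $y_{i,t,v}$.

So at least $q|S_i|$ left vertices $(t,v)$ have all their neighbours in $S_{i+1}$. Applying expansion to $\min\{q|S_i|,K\}$ of them gives
$$|S_{i+1}|\ge\tfrac12\min\{q|S_i|,K\}.$$
By induction, $|S_i|\ge\min\{(q/2)^i,K/2\}$. Since $(q/2)^r=(kD)^{cr}\ge K$, the certificate $Y$ contains at least $K/2$ variables. ∎

*Proof of Theorem 3.3.* For the first part, choose $c$ with $\varepsilon(c+6)>11$, and let $(G,k)$ be an instance of Clique. If $N$ is below a computable threshold depending on $k$, solve it by brute force.

Otherwise, apply Lemmas 3.7 and 3.4. The tournament has $m\le3N^{c+6}$ and $n\le 2m$. The value $|\mathrm{MoV}(x,T)|$ is at most $N^5$ if there is a $k$-clique, and at least $N^c/2$ if there is none. For large $N$ we have $m^{1-\varepsilon}N^5<N^c/2$, so an $m^{1-\varepsilon}$-approximation distinguishes the cases. As $c$ does not depend on $k$, this solves Clique in time $f(k)N^{O(1)}$.

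For the second part, take a formula $F$ with $s$ nodes and replace every variable by an AND of $s$ new variables. The resulting circuit $C$ has $O(s^2)$ nodes and satisfies
$$\mathrm{opt}(C)=s\cdot\mathrm{opt}(F),\qquad \mathrm{cert}(C)\le s\cdot\mathrm{opt}(F)+s\le 2\,\mathrm{opt}(C).$$
By Lemma 3.4, a $\rho$-approximation of the MoV gives a $2\rho$-approximation of $\mathrm{opt}(F)$. Theorem 2.1, applied with $\varepsilon/2$, finishes the proof. ∎

Since $\mathrm{opt}(C)\le\mathrm{cert}(C)$, the argument for the first part also gives the following.

**Corollary 3.8.** *Unless FPT = W[1], MMSA on circuits $C$ of unbounded depth has no $|C|^{1-\varepsilon}$-approximation for any $\varepsilon>0$.*

### 3.2. River

In contrast to Split Cycle and Beat Path, River is hard already for winners.

**Theorem 3.9.** *Fix any version of River, any $\varepsilon>0$ and any computable, nondecreasing, unbounded function $g\colon\mathbb N\to\mathbb N$. Both for winners and for non-winners, the MoV has*

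1. *no $m^{1/g(m)}$-approximation unless FPT = W[1], and*
2. *no $2^{\log^{1-\varepsilon}m}$-approximation unless P = NP.*

The idea is to let one tree of the River forest store an assignment. As this tree acquires new roots, they walk through a formula and test its variables one at a time.

**Lemma 3.10.** *From a monotone formula $F$, one can construct in polynomial time a weighted tournament $T$ with $m=O(|F|)$ and distinct alternatives $a,b$ such that*

- *$\mathsf{RV}(T')=\{a\}$ for every $T'$ at distance less than $m\cdot\mathrm{opt}(F)$;*
- *$\mathsf{RV}(T')=\{b\}$ for some $T'$ at distance at most $m(\mathrm{opt}(F)+1)$.*

*Proof.* **Construction.** Let $U$ be the set of variables. We turn $F$ recursively into an acyclic digraph with an entry and an exit:

- An occurrence of a variable becomes a single node labelled with that variable.
- An AND joins its parts in series, by an arc from each exit to the next entry.
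- An OR joins its parts in parallel between a new unlabelled entry and exit.

Finally, add a new unlabelled first and last node. Let $v_0,\dots,v_r$ be a topological order. Every node other than $v_r$ has a successor, and $(v_0,v_r)$ is not an arc. A set $X\subseteq U$ satisfies $F$ exactly when some $v_0$-$v_r$-path has all its labels in $X$.

The alternatives are $a$, the variables, and $v_0,\dots,v_r$, and we set $b=v_r$. Thus $m=|U|+r+2$. Put $n=2(2r+4)m^2$ and $\lambda_j=n-(j+1)m^2$. We list the edges in *stages*.

| stage | edges | weight |
|---|---|---|
| $0$ | $(a,u)$ for $u\in U$ | $\lambda_0+m$ |
| $0$ | $(v_0,u)$ for $u\in U$ | $\lambda_0$ |
| $2i+1$, for $i<r$ | $(u,v_i)$ if $v_i$ has label $u$ | $\lambda_{2i+1}$ |
| $2i+2$, for $i<r$ | $(v_j,v_i)$ for every successor $v_j$ of $v_i$ | $\lambda_{2i+2}$ |
| $2r+1$ | $(v_0,b)$ | $\lambda_{2r+1}$ |
| $2r+2$ | $(b,a)$ | $\lambda_{2r+2}$ |

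All remaining pairs are tied. Consecutive values $\lambda_j$ differ by $m^2$, and $\lambda_{2r+2}=n/2+m^2$. So in any tournament at distance less than $m^2$, River processes the stages in order, before all unlisted edges.

**Correctness.** Consider any run of River on such a tournament. In stage 0, every variable receives $a$ or $v_0$ as its parent. Let $X$ be the set of those that receive $v_0$.

Every $v_i$ with $i<r$ has a parent by the end of stage $2i+2$. Indeed, its successors have no parent at that time, so an edge from a successor closes no cycle.

Now follow the root of the tree containing $v_0$. It starts at $v_0$. Suppose it is $v_i$, with $i<r$, when stage $2i+1$ begins.

- If $v_i$ has a label $u\notin X$, then $u$ is a child of $a$, and $(u,v_i)$ is accepted. The root becomes $a$.
- Otherwise, $v_i$ is unlabelled or $(u,v_i)$ closes a cycle. In stage $2i+2$, the root then becomes the successor whose edge is processed first.

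Suppose the distance is less than $m\cdot\mathrm{opt}(F)$, which is less than $m^2$. Each member of $X$ costs at least $m$, so $X$ does not satisfy $F$. The root therefore becomes $a$ before it can arrive at $b$. Then $(v_0,b)$ is accepted, and every alternative other than $a$ has a parent. So $a$ wins.

Conversely, take a smallest satisfying set $X^*$ and a $v_0$-$v_r$-path with labels in $X^*$. Add $m+1$ to $(v_0,u)$ for each $u\in X^*$, and add one to $(v_j,v_i)$ for each arc $(v_i,v_j)$ of the path. The cost is at most
$$(m+1)|X^*|+r<m(\mathrm{opt}(F)+1)<m^2.$$
In every run, $X=X^*$ and the root follows the path to $b$. Then $(v_0,b)$ is rejected and $(b,a)$ is accepted. So $b$ wins. ∎

*Proof of Theorem 3.9.* For every version of River, $a$ is a winner and $b$ a non-winner in Lemma 3.10. Both have absolute MoV between $m\cdot\mathrm{opt}(F)$ and $m(\mathrm{opt}(F)+1)$. The second part thus follows from Theorem 2.1.

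For the first part, apply Lemma 3.5 with $q=\lfloor N^{1/k}\rfloor$, keeping all $N$ variables. Once $N$ exceeds a computable threshold depending on $k$, we have $N\le m\le N^9$ and
$$m^{1/g(m)}\le N^{9/g(N)}<\frac{q+1}{k+1}.$$
The absolute MoV is at most $m(k+1)$ if there is a $k$-clique, and at least $m(q+1)$ otherwise. The approximation therefore decides Clique. Instances below the threshold are solved by brute force. ∎

We complement this with an algorithm whose guarantee does not depend on $n$. It uses the following sufficient condition for winning.

**Lemma 3.11.** *Let $A$ be a tree directed away from $x$, not necessarily spanning, whose edges have weight above $h$. Let $\eta(v)$ be the weight of the edge of $A$ entering $v$, and let $\eta(x)=h$. Suppose that for all $v\in A$ and $u\in V$ with $w(u,v)>\eta(v)$, the tree contains a $v$-$u$-path with all weights at least $w(u,v)$. Then $x\in\mathsf{RV}(T)$.*

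*Proof.* Break ties in favour of edges of $A$ and, at weight $n/2$, in favour of edges leaving $x$. We show by induction that an edge of weight above $h$ with head in $A$ is accepted exactly when it belongs to $A$.

The head of an edge of $A$ has no earlier parent. A cycle closed by this edge would, traced backwards, lie entirely in $A$, which is impossible. So the edge is accepted. Any other such edge $(u,v)$ comes after the edge of $A$ entering $v$, or after the assumed $v$-$u$-path. So it is rejected.

After these edges, $x$ is a root. For any other root $z$, neither $(x,z)$ nor $(z,x)$ has been processed, since it would have been accepted. Hence $w(x,z)=n/2$, and our tiebreaking makes $x$ the parent of $z$. ∎

**Theorem 3.12.** *For River with parallel-universe tiebreaking, the MoV of a non-winner has a $(2m-1)$-approximation. For a winner $a$, one can find in polynomial time a tournament in which $a$ does not win at distance at most $3m\cdot\mathrm{MoV}(a,T)+\nu$, where $\nu\le\binom m2$ is the number of edges of weight $n$.*

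*Proof.* Fix an alternative $x$ and a budget $B$, and put $\bar w(e)=\min\{n,w(e)+B\}$.

**Algorithm.** We declare some edges *usable*. Let $P(v,u)$ be the largest level $\ell$ such that usable edges with $\bar w\ge\ell$ form a $v$-$u$-path, or $h$ if there is none. Define
$$\mathrm{load}(v,\ell)=\sum_{u\ne v}\bigl(w(u,v)-\max\{\ell,P(v,u)\}\bigr)^+.$$
An edge $e$ with head $v$ is usable if $\bar w(e)>h$ and $\mathrm{load}(v,\bar w(e))\le B$. The value $\mathrm{load}(v,\ell)$ depends only on usable edges with $\bar w>\ell$. Usability is therefore well defined, and can be decided in polynomial time in order of decreasing $\bar w$.

The budget *succeeds* if $\mathrm{load}(x,h)\le B$. Try $B=0,1,\dots$ until one succeeds.

**Reversal set to success.** Let $x$ win a run on $T'=(V,w')$ within distance $B$, so that $w'\le\bar w$. We show, by decreasing $w'$, that every accepted edge $e$ with $w'(e)>h$ is usable.

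Let $v$ be the head of $e$. An edge $(u,v)$ with $w'(u,v)>\bar w(e)$ was processed before $e$, and was rejected because of an accepted $v$-$u$-path. This path has weights at least $w'(u,v)$ and is usable by induction. Hence $w'(u,v)\le\max\{\bar w(e),P(v,u)\}$ for all $u$, which gives $\mathrm{load}(v,\bar w(e))\le B$.

Every edge into $x$ was rejected because of a cycle, so the same argument gives $\mathrm{load}(x,h)\le B$.

**Success to reversal set.** Grow a tree $A$ from $x$ by repeatedly adding a usable edge of largest $\bar w$ that leaves the tree, until there is none. Let $\eta(v)$ be the $\bar w$-value of the tree edge entering $v$, and let $\eta(x)=h$. Then $\mathrm{load}(v,\eta(v))\le B$ for all $v\in A$.

*Claim.* If $v\in A$, $w(u,v)>\eta(v)$ and $P(v,u)>\eta(v)$, then $A$ contains a $v$-$u$-path with $\bar w\ge P(v,u)$ throughout.

Let $W$ be the set of alternatives added before $v$. No usable edge with $\bar w>\eta(v)$ leaves $W$. The edge $(u,v)$ is usable, because $\mathrm{load}(v,\cdot)$ is nonincreasing. Let $\Pi$ be a path attaining $P(v,u)$. Every alternative on $\Pi$ reaches $v$ by usable edges with $\bar w>\eta(v)$, so $\Pi$ avoids $W$.

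From the addition of $v$ until the addition of $u$, some edge of $\Pi$ leaves the tree. Every edge chosen in this period thus has $\bar w\ge P(v,u)$, and so does not start in $W$. These edges connect $v$ to $u$, which proves the claim.

Now raise every edge of $A$ to its $\bar w$-value. Then lower every edge $(u,v)$ with $v\in A$ to at most $\max\{\eta(v),P(v,u)\}$. The cost is at most $(m-1)B+mB$.

Lowering $(u,v)$ can lift its reverse above $h$ only if $v=x$. In that case the reverse has weight $h+1$, which is at most $\eta(u)$ if $u\in A$. So any edge $(u,v)$ with $v\in A$ whose new weight exceeds $\eta(v)$ already exceeded $\eta(v)$ in $T$, and now has weight at most $P(v,u)$. By the claim, Lemma 3.11 applies. This proves the statement for non-winners.

**Winners.** If $n\le2$, make another alternative a Condorcet winner at cost at most $2(m-1)$.

Otherwise, run the algorithm for every $x\ne a$ and keep the cheapest result. Whenever $a$ loses, someone else wins. We therefore obtain a tournament within distance $(2m-1)\,\mathrm{MoV}(a,T)$, together with a run won by some $x\ne a$.

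Add one to each accepted edge of weight below $n$, and subtract one from each rejected edge of weight $n$. Such a rejected edge already had weight $n$ in $T$, so this costs at most $m-1+\nu$.

Each rejected edge now either has weight below $n/2$ or is strictly lighter than the accepted edges that caused its rejection. By induction along the processing order, every run accepts the same tree. So $x$ is the only winner. ∎

### 3.3. Ranked Pairs

Any alternative can be made a Condorcet winner at cost less than $nm$, so an $nm$-approximation is trivial. For Ranked Pairs, little more is possible.

We use two results of Brill and Fischer [2] on tournaments given by preference profiles. Deciding whether $b\in\mathsf{RP}(T_0)$ is NP-complete, and deciding whether $\mathsf{RP}(T_0)=\{a\}$ is coNP-complete.

**Theorem 3.13.** *Fix any version of Ranked Pairs and any $\varepsilon>0$. Unless P = NP, the MoV has no $(nm)^{1-\varepsilon}$-approximation, either for winners or for non-winners.*

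*Proof.* **Construction.** Let $T_0=(V,w_0)$ be $n_0$-weighted. Put $\mu=\binom m2$ and $Z=(mn_0)^c$ for a constant $c$. Define $T$ by $w=Z(w_0+1)$ and $n=Z(n_0+2)$. Then $T$ and $T_0$ have the same runs.

For $b\in\mathsf{RP}(T_0)$, take a run won by $b$ and add one to each accepted edge of $T$. Every rejected edge is now strictly lighter than all edges on the path that blocked it. The resulting tournament $T^b$ therefore satisfies $\mathsf{RP}(T^b)=\{b\}$, and its distance from $T$ is at most $\mu$.

Perform an arbitrary run, let $a$ be its winner, and output $T^a$.

**Correctness.** A change of size less than $Z/2$ preserves all strict inequalities between the weights of $T$, so it creates no winner outside $\mathsf{RP}(T_0)$. Consequently:

- For $b\ne a$, the value $|\mathrm{MoV}(b,T^a)|$ is at most $2\mu$ if $b\in\mathsf{RP}(T_0)$, and at least $Z/2-\mu$ otherwise.
- The value $\mathrm{MoV}(a,T^a)$ is at most $2\mu$ if $\mathsf{RP}(T_0)\ne\{a\}$, and at least $Z/2-\mu$ otherwise.

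For a sufficiently large $c$ depending only on $\varepsilon$, we have $Z/2-\mu>2\mu(nm)^{1-\varepsilon}$. An approximation would then decide the corresponding problem of Brill and Fischer. ∎

## 4. Conclusion

The polynomial-time algorithm of Döring and Peters for Split Cycle winners has a counterpart for Beat Path. Unless P = NP, it has none for River or Ranked Pairs, even up to a constant factor. For Beat Path non-winners, the optimal exponent of $m$ in the approximation factor is one, assuming FPT ≠ W[1].

Three questions remain. We do not know whether the $m^{1-\varepsilon}$ bound for Beat Path follows from P ≠ NP alone. For River, our upper and lower bounds do not match, and the best exponent is open. Finally, our reductions let $n$ grow with $m$, so better approximations may exist for a fixed number of voters.
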